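# Limits of un-trained ReLU generators in compressive sensing: No filter beats the triangle

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide convolutional generator that has never seen data can reconstruct a smooth image from a few random measurements. Heckel and Soltanolkotabi explained this for two-layer ReLU generators fitted by gradient descent, and argued that the error decays geometrically in the number of measurements. We determine the best accuracy that any filter can give in their wide-network regime. For $m$ Gaussian measurements of a signal on a $d$-dimensional grid spanned by the $p$ lowest frequencies, the optimal relative error is of order $(p/m)^{1+1/d}$. The lower bound holds for every filter and every stopping time. It persists when the convolution is replaced by an arbitrary matrix with rows of equal length. The ordinary triangular filter attains it. The proof rests on a sharp inequality between the bias and the effective dimension of the ReLU tangent kernel, valid for arbitrary embeddings of the pixels in any dimension.

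## 1 Introduction

Un-trained networks such as the deep image prior [UVL18] and the deep decoder [HH19] solve inverse problems without training data. Their prior comes from the architecture, and above all from its fixed convolutional filters [HS20a]. For compressive sensing, Heckel and Soltanolkotabi [HS20b] bounded the error of a wide two-layer generator in terms of a spectrum determined by the filter.

The filter is ours to choose, so it is natural to ask how much a good choice can achieve. We show that the ReLU imposes a limit that no filter overcomes, and we identify this limit up to a constant factor.

### 1.1 Compressive sensing with un-trained generators

We observe $y=Ax^*$, where $A\in\mathbb R^{m\times n}$ has iid $\mathcal N(0,1/m)$ entries. The estimate comes from running gradient descent on
$$\mathcal L(\mathbf C)=\tfrac12\|AG(\mathbf C)-y\|^2,\qquad G(\mathbf C)=\mathrm{ReLU}(U\mathbf C)v,$$
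where $U$ is a fixed convolution. For a small initialization and sufficiently many channels, Theorem 2 of [HS20b] states that
$$\|G(\mathbf C_\infty)-x^*\|^2\le C\Big(\sum_i\frac{\langle w_i,x^*\rangle^2}{\sigma_i^2}\Big)\sum_{i>2m/3}\sigma_i^2+\xi^2\|x^*\|^2. \tag{1}$$
Here the $w_i$ are the trigonometric basis vectors, the weights $\sigma_i$ depend on the filter, and the tolerance $\xi$ can be made arbitrarily small.

On numerical evidence, the weights are then modelled as $\sigma_i^2=\gamma^i$. This leads to two conclusions for signals spanned by the $p$ lowest frequencies: $O(p)$ measurements suffice, and the error is exponentially small once $m\ge3p$.

### 1.2 Contributions

We show that the first conclusion is true, and that the second fails for every filter.

- **A lower bound for all filters.** Some signal spanned by the $p$ lowest frequencies has relative error at least $c(p/m)^{1+1/d}$ at every iteration. The matrix $U$ may be designed with knowledge of $p$ and $m$, and need not be a convolution.
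- **A matching upper bound.** A triangular filter achieves error $C(p/m)^{1+1/d}$. So accuracy $\varepsilon$ costs $\Theta(p\,\varepsilon^{-1/2})$ measurements for one-dimensional signals and $\Theta(p\,\varepsilon^{-2/3})$ for images. In contrast, we show that (1) cannot certify uniform recovery from fewer than order $p^{d+1}$ measurements, whatever the filter.
- **A spectral inequality.** Our main technical result is that a ReLU tangent kernel needs effective dimension of order $p\,\varepsilon^{-d/(d+1)}$ to reproduce these signals to accuracy $\varepsilon$, however the pixels are embedded. The inequality has no logarithmic loss.

Section 2 describes the model, Section 3 treats linear generators, and Section 4 states the main results. Related work and a proof sketch follow. Complete proofs are in the appendices.

## 2 Convolutional generators

Pixels are indexed by $\mathbb Z_q^d$, so $n=q^d$. Fix an odd integer $b$ with $3\le b\le q$, and put $p=b^d$. The space $V_p$ of *$p$-smooth* signals consists of the real signals whose Fourier transform is supported on $\{-\frac{b-1}2,\dots,\frac{b-1}2\}^d$. It has dimension $p$.

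We allow any matrix $U\in\mathbb R^{n\times n'}$ with nonzero rows $u_i$. The weights are $\mathbf C\in\mathbb R^{n'\times k}$. Half of the entries of $v\in\mathbb R^k$ equal $1/\sqrt k$ and the others equal $-1/\sqrt k$. The *imbalance* of $U$ is
$$\mu=\max_i\|u_i\|^2/\min_i\|u_i\|^2 .$$
Circular convolutions, banks of such convolutions, and normalized positional encodings all have $\mu=1$.

The initialization $\mathbf C_0$ has iid $\mathcal N(0,\omega^2\|y\|^2)$ entries. The iterates are $\mathbf C_{t+1}=\mathbf C_t-\eta\nabla\mathcal L(\mathbf C_t)$, with $\mathrm{ReLU}'(0)=0$ and any step size $0<\eta\le\|A\|^{-2}\|U\|^{-2}$.

Let $D=\mathrm{diag}(\mathbf 1\{Uc>0\})$ for a standard Gaussian vector $c$. The tangent kernel of $G$ is $K=\mathbb E[DUU^TD]$. Its entries are
$$K_{ij}=\|u_i\|\|u_j\|\,g(\rho_{ij}),\qquad \rho_{ij}=\frac{\langle u_i,u_j\rangle}{\|u_i\|\|u_j\|},\qquad g(z)=\frac{z(\pi-\arccos z)}{2\pi}.$$
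For a convolution, the eigenvalues of $K$ are the $\sigma_i^2$ in (1). We compare two power series:
$$g(z)=\sum_Ng_Nz^N=\frac z4+\frac1{2\pi}\sum_{N\ge0}\binom{2N}{N}\frac{z^{2N+2}}{4^N(2N+1)},\qquad a(z)=2-\sqrt{1-z}=\sum_Na_Nz^N .$$
Here $a_0=1$ and $a_N=\Gamma(N-\frac12)/(2\sqrt\pi N!)\asymp N^{-3/2}$ for $N\ge1$. By Stirling's formula, there is a constant $C_0$ such that
$$g(1)=\tfrac12,\qquad 0\le g_N\le C_0a_N\ \text{ for all }N,\qquad g_N\ge a_N/C_0\ \text{ for even }N\ge2. \tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ depend only on $d$ and $C_0$, and may change from line to line.

## 3 Signal recovery with over-parameterized linear generators

Consider a linear generator $c\mapsto Jc$, and write $K=JJ^T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Suppose that $B=AKA^T$ is invertible and $\eta\|B\|\le1$. Gradient descent from zero on the measurements $Ax$ produces the estimates $KA^Tz_t$, where
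$$z_t=B^{-1}\big(I-(I-\eta B)^t\big)Ax. \tag{3}$$
The residual is $(I-\eta B)^tAx$. Therefore every $z=z_t$ satisfies
$$\langle z,\;A(x-KA^Tz)\rangle\ge0. \tag{4}$$
The minimum-norm solution and all ridge estimates satisfy (4) as well. Define the *effective dimension* at level $\kappa>0$ by
$$\mathrm{df}(\kappa)=\sum_i\min\{1,\lambda_i/\kappa\}.$$

**Theorem 1.** *Let $\operatorname{rank}K>200m$, and let $\kappa$ solve $\mathrm{df}(\kappa)=200m$. Fix a subspace $\mathcal X$ of dimension at most $m$. With probability at least $1-10e^{-m/2}$, all $x\in\mathcal X$ and all $z$ satisfying (4) obey*
$$\|x-KA^Tz\|\ge\tfrac1{19}\,\|\kappa(K+\kappa I)^{-1}x\|.$$

Thus the error is at least a constant times the bias of ridge regression with $O(m)$ degrees of freedom. For a linear generator this bias can vanish. If $J$ is the projection onto $V_p$, then $p$ measurements recover every $p$-smooth signal exactly. We show next that a ReLU layer rules this out.

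## 4 Main results for compressive sensing with convolutional generators

**Theorem 2 (lower bound).** *Let $U$ be any matrix with imbalance $\mu$, and let $p\le m\le cn$. There is a unit vector $x^*\in V_p$, depending only on $U,p,m$, with the following property. For every sufficiently small $\omega>0$ and all sufficiently large $k$, with probability at least $1-11e^{-m/2}$,*
$$\inf_{t\ge0}\|G(\mathbf C_t)-x^*\|\ge\frac c\mu\Big(\frac pm\Big)^{1+1/d}.$$
*For arbitrary $\omega>0$ and all sufficiently large $k$, the same bound holds with probability at least $\frac12-11e^{-m/2}$.*

Taking $m=3p$ shows that the error is at least a constant, for every filter and however large $p$ is. Even the three-dimensional space spanned by $1$, $\cos$ and $\sin$ on a line cannot be recovered at a rate faster than $m^{-2}$.

**Theorem 3 (upper bound).** *Let $U$ be the convolution with the unit-norm filter proportional to $\prod_{\ell=1}^d(1-|i_\ell|/w)_+$, where $w=\lfloor q/b\rfloor$. Let $12\le m\le n$, and let $x^*\in V_p$ be any unit vector. For every sufficiently small $\omega>0$ and all sufficiently large $k$, with probability at least $1-3e^{-m/100}$, gradient descent converges and*
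$$\|G(\mathbf C_\infty)-x^*\|\le C\Big(\frac pm\Big)^{1+1/d}.$$

In both theorems, the thresholds for $\omega$ and $k$ may depend on $U$, $m$ and $x^*$, and the threshold for $k$ also on $\omega$. We do not optimize them. The regime of small $\omega$ and large $k$ is the one covered by (1). We make no claim about narrow networks.

The lower bound comes from the following deterministic inequality.

**Theorem 4 (bias versus effective dimension).** *Let $K_{ij}=\|u_i\|\|u_j\|g(\rho_{ij})$, where $U$ has imbalance $\mu$ and $g$ is any power series satisfying (2). If $p\le M\le cn$ and $\mathrm{df}(\kappa)\le M$, then*
$$\max_{x\in V_p,\ \|x\|=1}\|\kappa(K+\kappa I)^{-1}x\|\ge\frac c\mu\Big(\frac pM\Big)^{1+1/d}.$$

The constant does not depend on $n'$ or on the arrangement of the rows. We do not know whether the factor $1/\mu$ is necessary.

Theorem 4 also shows how much can be extracted from (1). Take any convolution with positive weights, let $p\le m\le cn$, and choose $\kappa$ with $\mathrm{df}(\kappa)=m$. Then $\sum_{i>2m/3}\sigma_i^2\ge\kappa m/3$. By Theorem 4, the smallest eigenvalue $\lambda$ of $K$ on $V_p$ satisfies $\kappa/\lambda\ge c(p/m)^{1+1/d}$. For the corresponding eigenvector $x^*$,
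$$\Big(\sum_i\frac{\langle w_i,x^*\rangle^2}{\sigma_i^2}\Big)\sum_{i>2m/3}\sigma_i^2\ge c\,p\,(p/m)^{1/d}.$$
Hence (1) is uninformative for this signal unless $m\ge cp^{d+1}$.

None of this contradicts (1) itself. What fails is the geometric model for the weights. Indeed, the straight line on logarithmic axes in [HS20b, Fig. 3] indicates a power law.

### 4.1 Beyond two-layer networks

Theorem 4 uses the architecture only through (2). Consider the tangent kernel of a fully connected ReLU network of fixed depth on unit-norm inputs. Chen and Xu [CX21] prove that its Taylor coefficients are $O(N^{-3/2})$. In their recursion, each layer multiplies the previous kernel by a series with nonnegative coefficients and constant term at least $1/2$, and then adds a series with nonnegative coefficients. So the deep kernel dominates a multiple of $g$ coefficientwise.

After normalization it therefore satisfies (2), with $C_0$ depending on the depth. Theorems 1 and 4 then give the same lower bound for the tangent kernel of a deep coordinate network with any unit-norm positional encoding, including Fourier features [Tan+20]. This argument does not cover decoders with further convolutions between their layers.

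## 5 Related literature

The closest work is [HS20b], which builds on [HS20a]. Jahn and Jin [JJ24] study early stopping for the same generator, and Buskulic, Fadili and Quéau [BFQ23] prove recovery guarantees for smooth activations. We know of no earlier lower bound that holds for all filters.

Polynomial eigenvalue decay of ReLU tangent kernels is well known on spheres and on fixed Euclidean domains [Bas+19, BB21, Li+24]. Comparisons with the Laplace kernel appear in [Gei+20, CX21], and power series methods in [CX21, Mur+23]. We use both ideas. The exponent $1+1/d$ is what these results suggest for a fixed smooth embedding. Mao and Xu [MX25] prove a related saturation theorem for linearized ReLU networks on a fixed sphere. In our problem the embedding may change with $p$ and $m$, and may be discontinuous or high-dimensional, so its eigenvalues have no prescribed asymptotics.

That interpolation with a Gaussian design behaves like ridge regression is also known [TB23, CM24]. Theorem 1 is a one-sided version of this principle that needs no regularity of the spectrum and covers all iterates at once. Theorem 3 combines a bound of Hinrichs et al. [Hin+21] with the order-doubling argument of kernel interpolation [Sch99]. Our linearization follows the standard argument of Du et al. [Du+19].

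## 6 Proof sketch

For large $k$, the network follows the linear generator with kernel $K$ at all times. By Theorem 1, it remains to prove Theorem 4.

Suppose that ridge regression reproduces all of $V_p$ accurately. We study the Laplace kernels $\exp(-T\sqrt{1-\rho_{ij}})$, whose even part is dominated by $CTK$ when the rows have unit length.

1. **Splitting.** The reproduced signals lie in the Hilbert space of $K$, so a Gaussian kernel in these signals is an entrywise factor of the Laplace kernel. Expanding this factor splits the Laplace kernel into a part with small operator norm and a part with small trace.
2. **Lipschitz regularity.** Membership in the Hilbert space alone gives Hölder continuity of order $1/2$, which would lose a square. We apply the splitting at every dyadic scale and use that the signals are $K$ times vectors of controlled norm. This shows that on half of the pixels they are Lipschitz functions of the row directions, up to a small additive error.
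3. **Counting.** By the Lipschitz bound, the Laplace kernel resolves the pixel grid at a scale proportional to $1/T$. A second use of the splitting turns this into a lower bound on the effective dimension.

The first step uses Schoenberg's exponentiation of kernels [Sch38]. The second is modelled on the Lusin-type Lipschitz approximation of Sobolev functions [Haj96].

## References

- [Bas+19] R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. NeurIPS 2019.
- [BB21] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR 2021.
- [BFQ23] N. Buskulic, J. Fadili, Y. Quéau. Convergence and recovery guarantees of unsupervised neural networks for inverse problems. arXiv:2309.12128.
- [CM24] C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.
- [CX21] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. arXiv:2009.10683.
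- [Du+19] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.
- [Gei+20] A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. NeurIPS 2020.
- [Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
- [Haj96] P. Hajłasz. Sobolev spaces on an arbitrary metric space. Potential Analysis, 1996.
- [HH19] R. Heckel, P. Hand. Deep decoder: Concise image representations from untrained non-convolutional networks. arXiv:1810.03982.
- [Hin+21] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, M. Ullrich. Random sections of ellipsoids and the power of random information. arXiv:1901.06639.
- [HS20a] R. Heckel, M. Soltanolkotabi. Denoising and regularization via exploiting the structural bias of convolutional generators. arXiv:1910.14634.
- [HS20b] R. Heckel, M. Soltanolkotabi. Compressive sensing with un-trained neural networks: Gradient descent finds the smoothest approximation. arXiv:2005.03991.
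- [JJ24] T. Jahn, B. Jin. Early stopping of untrained convolutional neural networks. arXiv:2402.04610.
- [Li+24] Y. Li, Z. Yu, G. Chen, Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. arXiv:2305.02657.
- [Mur+23] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.
- [MX25] T. Mao, J. Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060.
- [Sch38] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.
- [Sch99] R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. Math. Comp., 1999.
- [Tan+20] M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS 2020.
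- [TB23] A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. arXiv:2009.14286.
- [UVL18] D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. CVPR 2018.

## Appendix A. Proof of Theorem 1

After rescaling $A$ and $z$, we may assume that $A$ has standard Gaussian entries. For a fixed matrix $X$ with $n$ rows, with probability at least $1-2e^{-m/2}$,
$$\Big|\,\|X^TA^Tz\|-\|X\|_F\|z\|\,\Big|\le3\sqrt m\,\|X\|\,\|z\|\qquad\text{for all }z. \tag{5}$$
This is standard. By the Chevet–Gordon inequalities [Gor85], the expected maximum and minimum over unit $z$ are within $\sqrt m\|X\|$ of $\mathbb E\|X^Th\|$, where $h$ is standard Gaussian. That quantity is within $\|X\|$ of $\|X\|_F$. Both extrema are $\|X\|$-Lipschitz in $A$, so Gaussian concentration gives (5). We apply (5) to at most five fixed matrices.

Put $e=x-KA^Tz$ and $S=K(K+\kappa I)^{-1}$. We have $\|S\|\le1$ and $\|S\|_F^2\le\mathrm{df}(\kappa)=200m$. Hence
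$$\|\kappa(K+\kappa I)^{-1}x\|\le\|e\|+\kappa\|SA^Tz\|\le\|e\|+18\kappa\sqrt m\|z\|.$$
It suffices to prove that $\kappa\sqrt m\|z\|\le\|e\|$. Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above $\kappa$, and put $\Pi'=I-\Pi$.

**Case 1: $\operatorname{rank}\Pi\ge100m$.** Let $Q$ project onto $\operatorname{range}(\Pi)\cap\mathcal X^\perp$, which has dimension at least $99m$. The matrix $KQ$ has $\operatorname{rank}Q$ singular values that are at least $\kappa$. So $KQK\succeq\kappa^2Q'$ for a fixed projector $Q'$ of the same rank. By (5),
$$\|e\|\ge\|Qe\|=\|QKA^Tz\|\ge\kappa\|Q'A^Tz\|\ge(\sqrt{99}-3)\kappa\sqrt m\|z\|.$$

**Case 2: $\operatorname{rank}\Pi<100m$.** Now $\operatorname{tr}(\Pi'K)\ge100m\kappa$ and $\|\Pi'K\|\le\kappa$. By (5) we have:

- $z^TA\Pi'KA^Tz\ge49m\kappa\|z\|^2$;
- $\|A\Pi\|\le13\sqrt m$;
- $\|Ah\|\le4\sqrt m\|h\|$ for all $h$ in the subspaces $\Pi'\mathcal X$ and $K\Pi'\mathcal X$.

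The identity $\|\Pi'x\|^2=\langle\Pi'x,e\rangle+\langle AK\Pi'x,z\rangle$ then gives $\|\Pi'x\|\le\|e\|+4\kappa\sqrt m\|z\|$. Condition (4) can be rewritten as $z^TA\Pi'KA^Tz\le z^TA(\Pi e+\Pi'x)$. Therefore
$$49m\kappa\|z\|\le13\sqrt m\|e\|+4\sqrt m\big(\|e\|+4\kappa\sqrt m\|z\|\big),$$
which implies $\kappa\sqrt m\|z\|\le\|e\|$. ∎

## Appendix B. Proof of Theorem 4

Rescaling $U$ and $\kappa$, assume that $\max_i\|u_i\|=1$. Let $\varepsilon>0$ be the maximum in Theorem 4. The theorem follows from a more explicit statement.

**Proposition 1.** *There is $c_1>0$ with the following property. If $(p/n)^{1/d}\le\delta\le\frac14$ and $\varepsilon\le\delta$, then*
$$\mathrm{df}(\tau)\ge c_1p\,\delta^{-d}\qquad\text{for}\qquad\tau=\frac{c_1\delta^{d+1}\kappa}{\mu\varepsilon}.$$

To deduce the theorem, put $c_2=\min\{c_1/2,4^{-d}\}$ and $\delta=(c_2p/M)^{1/d}$. This $\delta$ is admissible when $p\le M\le c_2n$. If $\varepsilon>\delta$, we are done. Otherwise $\mathrm{df}(\tau)\ge2M>\mathrm{df}(\kappa)$. Thus $\tau<\kappa$, that is, $\varepsilon>c_1\delta^{d+1}/\mu$.

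The rest of this appendix proves Proposition 1.

### B.1 Preliminaries

For a power series $h$, let $h[\rho]$ be the matrix with entries $h(\rho_{ij})$. Write $h\ll h'$ if every coefficient of $h'-h$ is nonnegative. By the Schur product theorem, this implies $h[\rho]\preceq h'[\rho]$. Put $\theta_{ij}=\sqrt{1-\rho_{ij}}$.

We use two standard facts about positive semidefinite (psd) matrices. First, the entrywise product satisfies $\|H\circ P\|\le\max_iH_{ii}\,\|P\|$. Second, by Weyl's monotonicity principle,
$$Y\preceq\beta I+R,\quad R\succeq0\qquad\Longrightarrow\qquad\sum_i(\lambda_i(Y)-\beta)_+\le\operatorname{tr}R. \tag{6}$$

**Lemma 1.** *The series $L_T(z)=\exp(-T\sqrt{1-z})$, $T>0$, has nonnegative coefficients and the following properties.*

*(a) Let $H_T$ be the sum of its terms of even positive degree. Then $H_T\ll L_T$, $H_T\ll C_0Tg$, and $H_T(1)\ge\frac12-e^{-T}$.*

*(b) For $T\ge2$, put $E_T(z)=L_T((1-T^{-2})z)$. Then $E_T\ll L_T$, and*
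$$E_T(1)-E_T(z)\le\tfrac12T^2(1-z)\ \text{ on }[-1,1],\qquad\sum_{T^2\le N<4T^2}g_Nz^N\ll\frac CT\,E_T^2 .$$

*Proof.* We use the subordination formula
$$L_T(z)=\frac T{2\sqrt\pi}\int_0^\infty s^{-3/2}e^{-T^2/(4s)}e^{-s(1-z)}\,ds.$$
For $N\ge1$, it shows that the $N$th coefficient equals $Ta_N\,\mathbb E\,e^{-T^2/(4\zeta)}$, where $\zeta$ has the Gamma distribution with shape $N-\frac12$. This coefficient is at most $Ta_N$. Together with (2) and $H_T(1)=\frac12(L_T(1)+L_T(-1))-e^{-T}$, this proves (a).

For $N\ge2$ we have $\mathbb E\zeta^{-1}=1/(N-\frac32)$. By Jensen's inequality, the $N$th coefficient is at least $Ta_Ne^{-T^2/(4N-6)}$. Since $E_T^2(z)=L_{2T}((1-T^{-2})z)$, the $N$th coefficient of $E_T^2$ is at least $(3/4)^{16}\cdot2Ta_Ne^{-8/5}$ whenever $T^2\le N<4T^2$. By (2), this gives the last claim.

The relation $E_T\ll L_T$ is immediate. The remaining inequality follows by differentiating $E_T(z)=\exp\big(-\sqrt{1+(T^2-1)(1-z)}\big)$. ∎

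### B.2 Step I: The reproduced signals

Let $\Psi\in\mathbb R^{n\times p}$ be $\sqrt{n/p}$ times an orthonormal basis of $V_p$. Its rows $\psi_i$ are unit vectors. Let $W=\mathrm{diag}(\|u_i\|)$, so that $K=Wg[\rho]W$. Define
$$\widetilde\Psi=K(K+\kappa I)^{-1}\Psi,\qquad X=W(K+\kappa I)^{-1}\Psi,\qquad F=g[\rho]X=W^{-1}\widetilde\Psi,\qquad\Lambda=\frac{\varepsilon n}{\kappa p}.$$
By the definition of $\varepsilon$, we have $\|(K+\kappa I)^{-1}\Psi\|=\Lambda\sqrt{p/n}$. Also $\|\widetilde\Psi\|\le\sqrt{n/p}$, and $X^Tg[\rho]X=\Psi^T(K+\kappa I)^{-1}\widetilde\Psi$. Consequently
$$\|X\|^2\le\Lambda^2p/n,\qquad X^Tg[\rho]X\preceq\Lambda I,\qquad FF^T\preceq\Lambda g[\rho]. \tag{7}$$
The third bound follows from the second.

Write $\widetilde\psi_i$ and $f_i$ for the rows of $\widetilde\Psi$ and $F$. Since $\|\widetilde\Psi-\Psi\|_F^2\le\varepsilon^2n$, the set
$$\Omega=\{i:\|\widetilde\psi_i-\psi_i\|\le2\varepsilon\}$$
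has at least $3n/4$ elements. On $\Omega$ we have $\|f_i\|\ge\|\widetilde\psi_i\|\ge\frac12$. The diagonal of the last inequality in (7) then gives $\Lambda\ge\frac12$.

For $i,j\in\Omega$, let $s_{ij}$ be the sine of the angle between $f_i$ and $f_j$. Put $\chi_{ij}=1-s_{ij}^2$.

**Lemma 2.** *For $i\in\Omega$ and $r\ge\delta$, we have $\sum_{j\in\Omega}\chi_{ij}e^{-s_{ij}/r}\le Cr^dn/p$.*

*Proof.* We have $\langle\psi_i,\psi_j\rangle=\prod_\ell\mathcal D(i_\ell-j_\ell)$, where
$$\mathcal D(h)=\frac1b\sum_{|\xi|\le(b-1)/2}e^{2\pi\mathrm i\xi h/q}=\frac{\sin(\pi bh/q)}{b\sin(\pi h/q)}.$$
Take $|h|\le q/2$ and put $x=b|h|/q$. If $x\ge3/4$, then $|\mathcal D(h)|\le1/(2x)\le2/3$. If $x\le3/4$, then
$$1-\mathcal D(h)^2=\frac2{b^2}\sum_{\xi,\xi'}\sin^2\frac{\pi(\xi-\xi')h}q\ge cx^2.$$
So the sine of the angle between $\psi_i$ and $\psi_j$ is at least $c_3\min\{1,\Delta_{ij}\}$. Here $\Delta_{ij}=b\|i-j\|_\infty/q$, with distances taken on the torus.

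The sine of the angle is a metric on lines, and its value for $\psi_i$ and $f_i$ is at most $2\varepsilon$. Hence $s_{ij}\ge c_3\min\{1,\Delta_{ij}\}-4\delta$.

Let $\Phi(r)$ be the sum of $\chi_{ij}$ over all $j\in\Omega$ with $s_{ij}\le r$. We claim that $\Phi(r)\le Cr^dn/p$ for $r\ge\delta$.

- If $5r<c_3$, every such $j$ has $\Delta_{ij}\le5r/c_3$. There are at most $(1+10rq/(c_3b))^d\le Cr^dn/p$ of them, because $rq/b\ge1$.
- If $5r\ge c_3$, use $\sum_{j\in\Omega}\chi_{ij}\le4\|\widetilde\Psi f_i\|^2/\|f_i\|^2\le4n/p$.

The sum in the lemma is at most $\sum_{N\ge1}e^{1-N}\Phi(Nr)$, which completes the proof. ∎

### B.3 Step II: Splitting the Laplace kernel

**Lemma 3.** *Let $r>0$ and $T=\Lambda/r^2$. On $\Omega\times\Omega$ we can write $L_T[\rho]=P+R$, with $P$ and $R$ psd and*
$$|P_{ij}|\le C\chi_{ij}e^{-s_{ij}/r},\qquad R_{ii}\le2e^{-c/r^2}.$$
*If $r\ge\delta$, then $\|P\|\le Cr^dn/p$.*

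*Proof.* By (2) and (7), the matrix $Z=a[\rho]-FF^T/(C_0\Lambda)$ is psd. Put $\gamma=T/(C_0\Lambda)=1/(C_0r^2)$. Since $L_T(z)=\exp(T(a(z)-a(1)))$,
$$L_T(\rho_{ij})=Y_{ij}\,e^{-\gamma\|f_i-f_j\|^2/2},\qquad Y_{ij}=\exp\big(T(Z_{ij}-\tfrac12Z_{ii}-\tfrac12Z_{jj})\big).$$
The matrix $Y$ is psd, has unit diagonal, and has entries in $(0,1]$.

Put $\hat f_i=f_i/\|f_i\|$. Let $\pi_i$ be the Poisson distribution with mean $\gamma\|f_i\|^2\ge\gamma/4$. Expanding the exponential gives
$$e^{-\gamma\|f_i-f_j\|^2/2}=\sum_{N\ge0}\sqrt{\pi_i(N)\pi_j(N)}\,\langle\hat f_i,\hat f_j\rangle^N .$$
Each term is a psd matrix. Let $N_0=2+\lfloor\gamma/8\rfloor$. Define $R$ as the entrywise product of $Y$ with the sum over $N<N_0$. Define $P$ in the same way from the sum over $N\ge N_0$.

Markov's inequality applied to $2^{-N}$ gives
$$R_{ii}=\pi_i(\{N<N_0\})\le2^{1+\gamma/8}e^{-\gamma/8}\le2e^{-\gamma/27}.$$
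The Cauchy–Schwarz inequality gives
$$|P_{ij}|\le\chi_{ij}^{N_0/2}\le e^{1/2}\chi_{ij}\,e^{-\gamma s_{ij}^2/16}.$$
The entrywise bound follows because $\gamma s_{ij}^2/16\ge s_{ij}/r-4C_0$. Finally, $\|P\|$ is at most the largest absolute row sum, which Lemma 2 controls. ∎

### B.4 Step III: Lipschitz regularity on half of the pixels

**Lemma 4.** *There are a constant $C_1$ and a set $\Omega'\subset\Omega$ with $|\Omega'|\ge n/2$ such that*
$$s_{ij}\le C_1(\Lambda\theta_{ij}+\delta)\qquad\text{for all }i,j\in\Omega'.$$

*Proof.* Put $r_\nu=2^{-1-\nu/2}$ and $T_\nu=\Lambda/r_\nu^2=2^{\nu+2}\Lambda\ge2$. Let $\nu_*$ be the first index with $r_{\nu_*}\le\delta$. Split $g$ by degree into:

- $g^{\rm lo}$, containing the degrees $N<T_0^2$;
- $g^{(\nu)}$ for $0\le\nu<\nu_*$, containing the degrees $T_\nu^2\le N<4T_\nu^2$;
- $g^{\rm hi}$, containing the degrees $N\ge T_{\nu_*}^2$.

Correspondingly, write $F=F^{\rm lo}+F^{\rm mid}+F^{\rm hi}$, where $F^{\rm mid}=\sum_\nu g^{(\nu)}[\rho]X$.

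**Low and high degrees.** If $h$ is one of these pieces, (7) gives $X^Th[\rho]X\preceq\Lambda I$. Hence $\|z^Th[\rho]X\|^2\le\Lambda\,z^Th[\rho]z$ for every vector $z$. Using $1-\rho_{ij}^N\le N\theta_{ij}^2$ and $g_N\le CN^{-3/2}$, we obtain
$$\|f_i^{\rm lo}-f_j^{\rm lo}\|^2\le2\Lambda\theta_{ij}^2\sum_{N<T_0^2}Ng_N\le C\Lambda^2\theta_{ij}^2,\qquad\|f_i^{\rm hi}\|^2\le\frac{C\Lambda}{T_{\nu_*}}\le C\delta^2. \tag{8}$$

**Middle degrees.** Fix any family of disjoint pairs $(i,j)$ in $\Omega$ with $\theta_{ij}>0$. Let $D$ be the matrix that has one row per pair and maps a vector $x$ to the quotients $(x_i-x_j)/\theta_{ij}$. We claim that
$$\|DF^{\rm mid}\|_F\le C_2\Lambda\sqrt n, \tag{9}$$
with $C_2$ independent of the family.

Fix $\nu<\nu_*$. Abbreviate $T=T_\nu$, $r=r_\nu>\delta$, $E=E_T[\rho]$ and $B=g^{(\nu)}[\rho]$. Write $E$ as the Gram matrix of vectors $e_i$. Then $D(E\circ E)D^T$ is the Gram matrix of the vectors
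$$\frac{e_i\otimes e_i-e_j\otimes e_j}{\theta_{ij}}=h_{ij}\otimes e_i+e_j\otimes h_{ij},\qquad h_{ij}=\frac{e_i-e_j}{\theta_{ij}}.$$
By Lemma 1(b), $\|h_{ij}\|^2\le T^2$. Let $H$ be the Gram matrix of the $h_{ij}$. Let $E_1$ and $E_2$ be the principal submatrices of $E$ on the first and second members of the pairs. The Gram matrix of a sum of two families is at most twice the sum of their Gram matrices. So Lemma 1(b) gives
$$DBD^T\preceq\frac CT\,H\circ(E_1+E_2).$$
On $\Omega$ we have $E\preceq L_T[\rho]=P+R$. By Lemma 3, it follows that
$$DBD^T\preceq\beta I+R',\qquad\beta=CTr^dn/p,\qquad R'\succeq0,\qquad\operatorname{tr}R'\le CTne^{-c/r^2}.$$

Put $Y_1=B^{1/2}D^TDB^{1/2}$ and $Y_2=B^{1/2}XX^TB^{1/2}$. The nonzero eigenvalues of $Y_1$ are those of $DBD^T$. Hence (6) gives
$$\|DBX\|_F^2=\operatorname{tr}(Y_1Y_2)\le\beta\operatorname{tr}Y_2+\|Y_2\|\operatorname{tr}R'.$$
We have $\operatorname{tr}B=ng^{(\nu)}(1)\le Cn/T$. By (7), $\operatorname{tr}Y_2\le\|X\|^2\operatorname{tr}B\le C\Lambda^2p/T$ and $\|Y_2\|\le\Lambda$. Therefore
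$$\|DBX\|_F^2\le C\Lambda^2n\big(r^d+r^{-2}e^{-c/r^2}\big)\le C\Lambda^2n\,r_\nu .$$
Since $\sum_\nu r_\nu^{1/2}<\infty$, the triangle inequality proves (9).

**Removing the bad pairs.** Call a pair in $\Omega$ bad if $\|f_i^{\rm mid}-f_j^{\rm mid}\|>3C_2\Lambda\theta_{ij}$. A pair with $\theta_{ij}=0$ is never bad, because rows $i$ and $j$ of $\rho$ then coincide.

Take a maximal family of disjoint bad pairs. By (9), it has at most $n/9$ members. Delete their pixels from $\Omega$ to obtain $\Omega'$. Then $|\Omega'|\ge3n/4-2n/9\ge n/2$, and $\Omega'$ contains no bad pair.

Together with (8), this gives $\|f_i-f_j\|\le C(\Lambda\theta_{ij}+\delta)$ on $\Omega'$. Finally, $s_{ij}\le\|f_i-f_j\|/\|f_i\|\le2\|f_i-f_j\|$. ∎

### B.5 Step IV: Counting eigenvalues

In this step all matrices are restricted to $\Omega'$. Choose a constant $r_*$ with $r_*^2\le1/6$, small enough that Lemma 3 gives $R_{ii}\le1/8$. Put
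$$T'=C_1\Lambda/\delta,\qquad T''=\Lambda/r_*^2,\qquad T=T'+T'' .$$
Then $3\le T\le C\Lambda/\delta$. Splitting $L_{T''}[\rho]=P+R$ yields
$$L_T[\rho]=L_{T'}[\rho]\circ P+L_{T'}[\rho]\circ R.$$
The second summand is psd and has trace at most $|\Omega'|/8$.

By Lemma 4, $L_{T'}(\rho_{ij})=e^{-T'\theta_{ij}}\le e^{C_1}e^{-s_{ij}/\delta}$. So the entries of the first summand are at most $C\chi_{ij}e^{-s_{ij}/\delta}$ in absolute value. By Lemma 2, its operator norm is at most $\beta:=C_3\delta^dn/p$.

Now let $H=H_T[\rho]$. By Lemma 1(a), $H\preceq L_T[\rho]$ and $\operatorname{tr}H\ge\frac38|\Omega'|$. Hence (6) gives
$$\sum_i\min\{\lambda_i(H),\beta\}\ge\tfrac38|\Omega'|-\tfrac18|\Omega'|\ge\frac n8 .$$
Lemma 1(a) also gives $g[\rho]\succeq H/(C_0T)$. Since $W^2\succeq I/\mu$, eigenvalue interlacing shows that the full matrix $K$ satisfies $\lambda_i(K)\ge\lambda_i(H)/(\mu C_0T)$. Therefore
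$$\mathrm{df}\Big(\frac\beta{\mu C_0T}\Big)\ge\frac n{8\beta}=\frac p{8C_3\delta^d},\qquad\text{where}\qquad\frac\beta{\mu C_0T}\ge\frac{c\,\delta^{d+1}n}{\mu p\Lambda}=\frac{c\,\delta^{d+1}\kappa}{\mu\varepsilon}.$$
As $\mathrm{df}$ is nonincreasing, this proves Proposition 1 and Theorem 4. ∎

## Appendix C. The dynamics of linear and nonlinear least-squares

Define the linearized outputs by
$$\widetilde x_0=G(\mathbf C_0),\qquad\widetilde x_{t+1}=\widetilde x_t-\eta KA^T(A\widetilde x_t-y).$$
Then $\widetilde x_t=\widetilde x_0+KA^Tz_t$, where $z_t$ is given by (3) with $x=x^*-\widetilde x_0$. Because the entries of $v$ sum to zero, $G(\mathbf C_0)$ has mean zero given $A$. So, for every $k$,
$$\mathbb E\big[\|\widetilde x_0\|^2\mid A\big]\le\omega^2\|y\|^2\|U\|_F^2. \tag{10}$$

**Lemma 5.** *Fix $U$, $A$, $y\ne0$ and $\omega>0$, and suppose that $B=AKA^T$ is invertible. As $k\to\infty$, the probability that $\mathbf C_t$ converges tends to one, and $\sup_t\|G(\mathbf C_t)-\widetilde x_t\|\to0$ in probability. Both statements are uniform over the admissible step sizes.*

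*Proof.* Let $\alpha=\lambda_{\min}(B)$ and $r_t=AG(\mathbf C_t)-y$. Let $c_\ell^t$ be the columns of $\mathbf C_t$, and put $D_\ell^t=\mathrm{diag}(\mathbf 1\{Uc_\ell^t>0\})$. The update is
$$c_\ell^{t+1}=c_\ell^t-\eta v_\ell U^TD_\ell^tA^Tr_t.$$
Let $\bar D_\ell^t$ be the diagonal matrix of the slopes of the ReLU between $Uc_\ell^t$ and $Uc_\ell^{t+1}$. Its entries lie in $[0,1]$. Then
$$G(\mathbf C_{t+1})=G(\mathbf C_t)-\eta K_tA^Tr_t,\qquad K_t=\frac1k\sum_\ell\bar D_\ell^tUU^TD_\ell^t .$$

Fix a failure probability. By (10), there is $R$ independent of $k$ such that $\|r_0\|\le R$ outside an event of that probability. Fix any $0<\zeta\le\alpha/(2\|A\|^2)$.

Call channel $\ell$ stable if $|\langle u_i,c_\ell^0\rangle|>\tau\|u_i\|$ for all $i$. Choose $\tau>0$ so small that a channel is unstable with probability less than $\zeta/(4\|U\|^2)$. By the law of large numbers, the following hold with probability tending to one:

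- the fraction of unstable channels is at most $\zeta/(4\|U\|^2)$;
- the matrix $\frac1k\sum_\ell D_\ell^0UU^TD_\ell^0$ is within $\zeta/2$ of $K$.

Suppose that all columns are within $\tau$ of their initial values at times $t$ and $t+1$. Then every stable channel has $\bar D_\ell^t=D_\ell^t=D_\ell^0$, and so $\|K_t-K\|\le\zeta$.

We now show by induction that $\|r_t\|\le(1-\eta\alpha/2)^tR$. If this holds up to time $t$, then each column has moved by at most $2R\|U\|\|A\|/(\alpha\sqrt k)$ up to time $t+1$. For large $k$ this is less than $\tau$. Hence $\|K_t-K\|\le\zeta$, and $r_{t+1}=(I-\eta AK_tA^T)r_t$ satisfies the next bound. In particular, $\eta\sum_t\|r_t\|\le2R/\alpha$, so $\mathbf C_t$ converges.

The difference $e_t=G(\mathbf C_t)-\widetilde x_t$ satisfies $e_0=0$ and
$$e_{t+1}=(I-\eta KA^TA)e_t-\eta(K_t-K)A^Tr_t.$$
Every power $(I-\eta KA^TA)^t=I-KA^TB^{-1}(I-(I-\eta B)^t)A$ has norm at most $1+\|K\|\|A\|^2/\alpha$. Thus
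$$\sup_t\|e_t\|\le\Big(1+\frac{\|K\|\|A\|^2}\alpha\Big)\frac{2R\|A\|}\alpha\,\zeta .$$
Since $\zeta$ was arbitrarily small, the lemma follows. ∎

If $\operatorname{rank}K\ge m$, then $B$ is invertible for almost every Gaussian $A$. By dominated convergence, Lemma 5 then also holds with the probability taken jointly over $A$ and $\mathbf C_0$.

## Appendix D. Proofs for neural network generators

### D.1 Proof of Theorem 2

Let $\varepsilon_0$ be the lower bound in Theorem 4 for $M=200m$.

**The case $\operatorname{rank}K\le200m$.** Then $\mathrm{df}(\kappa)\le M$ for all $\kappa$. Letting $\kappa\to0$ in Theorem 4 yields a unit vector $x^*\in V_p$ at distance at least $\varepsilon_0$ from the range of $K$.

Every output of $G$ lies in that range. Indeed, if $Kh=0$, then $\mathbb E\|U^TDh\|^2=0$. So $h^T\mathrm{ReLU}(Uc)=h^TDUc=0$ for almost every $c$, and by continuity for every $c$. The lower bound therefore holds deterministically.

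**The case $\operatorname{rank}K>200m$.** Choose $\kappa$ with $\mathrm{df}(\kappa)=200m$, and put $Q=\kappa(K+\kappa I)^{-1}$. By Theorem 4, there is a unit vector $x^*\in V_p$ with $\|Qx^*\|\ge\varepsilon_0$.

Write $\mathbf C_0=\omega\|y\|Z$, where $Z$ is standard Gaussian and independent of $A$. Then $\widetilde x_0=\omega\|y\|G(Z)$. Condition on $Z$, and apply Theorem 1 with $\mathcal X=\mathrm{span}\{x^*,G(Z)\}$. With probability at least $1-10e^{-m/2}$,
$$\inf_t\|x^*-\widetilde x_t\|\ge\tfrac1{19}\|Q(x^*-\widetilde x_0)\|.$$

For small $\omega$, (10) gives $\|\widetilde x_0\|\le\varepsilon_0/2$ with probability at least $1-\frac12e^{-m/2}$. Since $\|Q\|\le1$, the right side is then at least $\varepsilon_0/38$.

For arbitrary $\omega$, exchanging the two halves of the channels shows that $G(Z)$ has a symmetric distribution. So $\langle Qx^*,QG(Z)\rangle\le0$ with probability at least $1/2$. The right side is then at least $\varepsilon_0/19$.

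Finally, for large $k$, Lemma 5 gives $\sup_t\|G(\mathbf C_t)-\widetilde x_t\|\le\varepsilon_0/76$ with probability at least $1-\frac12e^{-m/2}$. A union bound proves both claims. ∎

### D.2 Proof of Theorem 3

The rows of $U$ are distinct nonnegative unit vectors, so $|\rho_{ij}|<1$ for $i\ne j$. The entrywise powers of $\rho$ therefore tend to $I$. Since $g_N>0$ for even $N\ge2$, the matrix $K$ is positive definite. Note also that $q/(2b)\le w\le q/b$.

**Eigenvalues on $V_p$.** The one-dimensional triangle $(1-|h|/w)_+$ has squared norm between $2w/3$ and $w$. For $|\xi|\le(b-1)/2$, its Fourier transform satisfies
$$\frac{\sin^2(\pi w\xi/q)}{w\sin^2(\pi\xi/q)}\ge\frac{4w}{\pi^2}.$$
So the eigenvalues of $\rho=UU^T$ on $V_p$ are at least $(16w/\pi^4)^d\ge cn/p$. The matrices $K$ and $\rho$ are both diagonal in the Fourier basis, and $K\succeq\rho/4$. Hence
$$\|K^{-1}x^*\|\le Cp/n. \tag{11}$$

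**The tail of the spectrum.** Shifting the one-dimensional triangle by one pixel changes it by a vector of squared norm $2/w$. It follows that $\|u_i-u_j\|\le\sqrt3\,\|i-j\|_1/w$.

Write $K$ as the Gram matrix of vectors $\phi_i$. By (2),
$$\|\phi_i-\phi_j\|^2=2\big(g(1)-g(\rho_{ij})\big)\le2C_0\sqrt{1-\rho_{ij}}\le C\|i-j\|_1/w .$$
Let $m'=\lfloor m/4\rfloor-1\ge m/8$. Divide the grid into at most $m'$ boxes of diameter at most $Cq\,m^{-1/d}$. Replacing each $\phi_i$ by one representative from its box gives an approximation of rank at most $m'$. The Eckart–Young theorem yields
$$\sum_{i\ge\lfloor m/4\rfloor}\lambda_i\le Cn\,\frac{q\,m^{-1/d}}w\le Cn\,(p/m)^{1/d}. \tag{12}$$

**Conclusion.** Theorem 3 of [Hin+21] states that, with probability at least $1-2e^{-m/100}$,
$$\varrho:=\sup\big\{\|K^{1/2}c\|:\ \|c\|\le1,\ AK^{1/2}c=0\big\}\le\frac{221}{\sqrt m}\Big(\sum_{i\ge\lfloor m/4\rfloor}\lambda_i\Big)^{1/2}.$$
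Let $\Pi$ project onto the null space of $AK^{1/2}$, so that $\varrho=\|K^{1/2}\Pi\|$. The error operator of the linear problem is
$$\mathcal E=I-KA^T(AKA^T)^{-1}A=K^{1/2}\Pi K^{-1/2}.$$
By (11) and (12),
$$\|\mathcal Ex^*\|=\|K^{1/2}\Pi K^{1/2}K^{-1}x^*\|\le\varrho^2\|K^{-1}x^*\|\le C(p/m)^{1+1/d}.$$

We have $x^*-\widetilde x_\infty=\mathcal Ex^*-\mathcal E\widetilde x_0$. By (10), the last term tends to zero in probability as $\omega\to0$, uniformly in $k$. Choose $\omega$ small, and then $k$ large as in Lemma 5. With probability at least $1-e^{-m/100}$, gradient descent converges, and both $\|\mathcal E\widetilde x_0\|$ and $\|G(\mathbf C_\infty)-\widetilde x_\infty\|$ are at most $(p/m)^{1+1/d}$. A union bound completes the proof. ∎
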